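# EXACTLY EFFICIENT SAFE POLICY UPDATING UNDER PROTECTED SUBGROUP CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A safe policy update mixes an incumbent with $M$ candidates so that, with probability $1-\alpha$, none of $H$ protected subgroups loses more than its tolerance. The disagreement-adaptive method DiSPU has a regret bound of order $\sqrt{p\log(MH/\alpha)/n}$, where $p$ is the disagreement probability and $n$ is the audit size. Its lower bound covers one two-point family. We determine the optimal regret, including its leading constant, at every nondegenerate instance. It equals $\rho_\alpha/\sqrt n$, where $\rho_\alpha$ is the size of the smallest translated standard simplex that holds mass $1-\alpha$ of a Gaussian vector indexed by the binding subgroups. Unused candidates and slack subgroups do not affect it. Given a consistent outcome regression, one procedure attains this constant while remaining safe for every distribution and every sample size. A local minimax bound shows that no rule does better. Without nondegeneracy, the same procedure satisfies a finite-sample bound that separates the cost of searching the library from the cost of protecting subgroups. On an explicit family, DiSPU asymptotically needs at least $H/8$ times as many observations.

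## 1 INTRODUCTION

Safe policy improvement uses logged data to update a deployed policy while controlling the probability of making it worse (Thomas et al., 2015). An update that helps on average can still harm a subgroup, so each protected subgroup may be given its own tolerance for loss. When these constraints bind, safety requires a margin, and the margin costs overall value.

Anonymous (2026) address this problem with DiSPU. It computes a lower confidence bound for each candidate in each population and then solves a linear program over mixtures. For fixed overlap and subgroup masses, their Theorem 3 and Corollary 3 give safety and regret of order
$$(1+W^*/\Delta)\sqrt{p\log(MH/\alpha)/n},$$
where $W^*$ is the oracle gain and $\Delta$ is a common tolerance. Their lower bound has one candidate and one subgroup, and the rule that matches it always keeps the incumbent.

These results do not say how much margin a given instance requires. DiSPU pays for every candidate and every subgroup. It also adds up the candidates' standard errors, although a mixture can be far less variable than its components. We therefore ask:

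> *What is the least regret compatible with protected-subgroup safety at a given instance, and can a finite-sample safe procedure attain it?*

We answer with CASPU, a **c**olumn-**a**ugmented method for **s**afe **p**olicy **u**pdating. It keeps the scores, deployment class and objective of DiSPU. It adds a few data-chosen mixtures to the linear program and certifies each on observations that were not used to choose it.

Our **contributions** are as follows. (i) At nondegenerate instances, CASPU has regret at most $\rho_\alpha/\sqrt n+O(n^{-5/6}\log(MHn))$. Its safety does not rely on nondegeneracy. (ii) At each such instance, no rule achieves a smaller constant locally uniformly. (iii) Without nondegeneracy, we prove a bound in which $\log M$ multiplies a pooled error instead of a sum over subgroups. For disjoint subgroups with shadow prices proportional to their masses, this replaces $H\log(MH/\alpha)$ by $\log M+H\log(H/\alpha)$.

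## 2 RELATED WORK

**Safe offline policy improvement.** Thomas et al. (2015) and Metevier et al. (2019) select a policy on one split and test it on another. Our added columns use the same separation. Cho et al. (2025) combine stable selection with joint bounds. Their covariance-adjusted procedure is asymptotically safe, and their finite-sample procedure uses a union bound. Zhu et al. (2026) give an asymptotically optimal sequential design for selecting one policy under subpopulation constraints. These works do not identify the optimal regret of a safe mixture at a fixed confidence level.

**Optimization with estimated constraints.** Sun (2021) shows that feasibility and welfare efficiency can conflict when a budget must be estimated. Lam & Qian (2019) reduce conservatism by validating along a path of solutions. Duchi & Ruan (2021) develop local minimax theory for known constraints. Our feedback columns borrow the idea of re-solving a program to correct observed errors (Jasin & Kumar, 2012). Additive dependence on $\log M$ and $H$ also appears in multi-distribution learning with on-demand sampling (Haghtalab et al., 2022). Here the sample is fixed and the constraints must hold exactly.

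**Finite-sample validity with asymptotic efficiency.** Romano & Wolf (2000) and Austern & Mackey (2022) obtain both properties for a bounded mean. Reserving a small error budget to localize an inference problem follows Berger & Boos (1994) and Zrnic & Fithian (2024). Our lower bound uses Le Cam's method of local experiments (van der Vaart, 1998). We combine these ideas for a decision whose binding constraints and target mixture are both unknown.

## 3 PROBLEM SETUP

**Offline data.** The audit stream $O_i=(X_i,A_i,Y_i)$, $i\le n$, is i.i.d. from $P$. We use the two assumptions of Anonymous (2026), with outcomes rescaled.

**Assumption 1 (Causal identification).** Consistency and unconfoundedness hold. The logging propensities are known and satisfy $e(a\mid x)\ge\kappa>0$.

**Assumption 2 (Bounded outcomes).** $|Y(a)|\le1$ for every action $a$.

**Evaluation populations and candidate policies.** The protected subgroups are possibly overlapping sets $G_s\subseteq\mathcal X$, $s\in\mathcal H=\{1,\dots,H\}$. Put $G_0=\mathcal X$ and $\mu_s=P(X\in G_s)>0$, and write $E_s$ for expectation given $X\in G_s$. Subgroup samples are obtained by filtering the stream, as in the DiSPU experiments. The DiSPU theory leaves the dependence between audit samples unspecified, but an exact constant requires a joint sampling model.

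The incumbent $d_0$, the candidates $d_1,\dots,d_M$ and the regressions $\widehat m_s\in[-1,1]$ are fixed before the audit. Let $D_{sj}=E_s[Y(d_j(X))-Y(d_0(X))]$. The paired doubly robust score is
$$Z_{sj}=\sum_a\big[\mathbf 1\{d_j(X)=a\}-\mathbf 1\{d_0(X)=a\}\big]\Big[\widehat m_s(X,a)+\frac{\mathbf 1\{A=a\}}{e(a\mid X)}\{Y-\widehat m_s(X,a)\}\Big].$$
It satisfies $E_sZ_{sj}=D_{sj}$ and $|Z_{sj}|\le L:=2+2/\kappa$.

Let $p_s=\max_jP(d_j(X)\ne d_0(X)\mid X\in G_s)$ and $v_s=\max_jE_sZ_{sj}^2$. The score vanishes where the two policies agree, and $E[|Z_{sj}|\mid X]\le6$. Hence $v_s\le6Lp_s=O(p_s/\kappa)$.

**Deployment under protected-subgroup constraints.** Let $\Theta$ be the simplex on $\{0,\dots,M\}$. Quantities indexed by $j$ extend linearly, as in $D_s(\theta)=\sum_j\theta_jD_{sj}$. For a matrix $D'$ and a vector $\Delta'$, define
$$\mathrm{LP}(D',\Delta'):\qquad\max_{\theta\in\Theta}D'_0(\theta)\quad\text{subject to}\quad D'_s(\theta)\ge-\Delta'_s\quad(s\in\mathcal H).$$
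Let $W(\Delta')$ be the value of $\mathrm{LP}(D,\Delta')$, or $-\infty$ if it is infeasible. Given tolerances $\Delta\in[0,2]^H$, put $W^*=W(\Delta)$ and $\mathrm{Reg}(\theta)=W^*-D_0(\theta)$. A mixture is *safe* if it is feasible for $\mathrm{LP}(D,\Delta)$ and $D_0(\theta)\ge0$.

Let $\theta^*$ and $\lambda$ be optimal primal and dual solutions, with supports $J$ and $\mathcal K$, and let $k=|\mathcal K|$. The reduced costs $g_j=W^*-D_{0j}-\sum_s\lambda_s(D_{sj}+\Delta_s)$ are nonnegative and vanish on $J$. For every $\theta\in\Theta$,
$$\mathrm{Reg}(\theta)=\sum_{j\notin J}g_j\theta_j+\sum_{s\in\mathcal K}\lambda_s\{D_s(\theta)+\Delta_s\}.\tag{1}$$
Define the price-weighted influence vector and its covariance by
$$\zeta_s=\frac{\lambda_s}{\mu_s}\mathbf 1\{X\in G_s\}\{Z_s(\theta^*)-D_s(\theta^*)\}\quad(s\in\mathcal K),\qquad\Sigma=E\zeta\zeta^\top.$$

**Definition 1 (Regular instance).** For $\gamma\in(0,1]$, an instance is $\gamma$-regular if:

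1. $|J|=k+1$, and the square matrix $B$ formed by $(D_{sj})_{s\in\mathcal K,j\in J}$ and a row of ones has least singular value at least $\gamma$.
2. $\theta_j^*\ge\gamma$ on $J$, and $g_j\ge\gamma$ off $J$.
3. $\gamma\le\lambda_s\le1/\gamma$ on $\mathcal K$, and $D_s(\theta^*)+\Delta_s\ge\gamma$ off $\mathcal K$.
4. Every $\mu_s\ge\gamma$, and $\Sigma\succeq\gamma I$.

It is *regular* if it is $\gamma$-regular for some $\gamma$.

Conditions 1–3 quantify the usual primal and dual nondegeneracy of a linear program. They allow binding constraints and zero tolerances, and they place no bound on $M$ or $H$.

**Definition 2 (Safety premium).** Let $T_k=\{y\in\mathbb R^k:y\ge0,\ \sum_sy_s\le1\}$ and $\xi\sim N(0,\Sigma)$ with $\Sigma\succ0$. For $\alpha\in(0,1/2]$, set
$$\rho_\alpha(\Sigma)=\min\Big\{u\ge0:\ \max_{t\in\mathbb R^k}\Pr(t-\xi\in uT_k)\ge1-\alpha\Big\}.\tag{2}$$
When $k=0$, set $\rho_\alpha=0$.

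Here $t$ is a vector of margins and $t-\xi$ is the resulting price-weighted slack. Safety requires each coordinate to be nonnegative. By (1), the sum of the coordinates is the regret. Both extrema in (2) are attained, because the probability is continuous in $(t,u)$ and vanishes as $|t|\to\infty$ for bounded $u$.

## 4 COLUMN-AUGMENTED SAFE POLICY UPDATING

Fix a batch of observations, a mixture $\phi$ and a number $x\ge1$. Let $\widehat D_s(\phi)$ and $\widehat\sigma_s^2$ be the sample mean and variance of $Z_s(\phi)$ over the batch's $n_s$ members of $G_s$. Define
$$c=\sqrt{\frac{2\widehat\sigma_s^2x}{n_s}}+\frac{14Lx}{3(n_s-1)},\qquad\mathrm{LCB}_s(\phi;x)=\max\{-2,\widehat D_s(\phi)-c\}.\tag{3}$$
If $n_s<2$, use $\widehat D_s(\phi)=0$ and $c=2$. Choose a reserve $\beta\in(0,\alpha/16]$ and put
$$\ell=\log\frac{8M(H+1)}\beta,\qquad\ell_H=\log\frac{8(H+1)}\beta.$$

A *column* is a pair $(\phi,l)\in\Theta\times\mathbb R^H$. It is *valid* if $l_s\le D_s(\phi)$ for all $s\in\mathcal H$. We build three kinds, and different kinds may reuse the same observations.

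**Library columns.** Apply (3) to each candidate on the whole stream with $x=\ell$. This gives radii $c_{sj}$ and bounds $\underline D_{sj}$ for $s=0,\dots,H$. Set $c_{s0}=\underline D_{s0}=0$. Apart from truncation at $-2$, these are DiSPU's bounds at level $\beta$.

**Feedback columns.** Let $\widetilde D$ be the matrix of subgroup means on the first $\lfloor n/2\rfloor$ observations. Put $I=\lceil\log_4(\ell/\ell_H)\rceil$ and $f_0=0$. For $i=1,\dots,I$:

1. Let $\phi_i$ solve $\mathrm{LP}(\widetilde D,\Delta-4f_{i-1})$. Use the incumbent if this program is infeasible.
2. On the next $\lfloor n2^{-i-1}\rfloor$ observations, compute $l_{is}=\mathrm{LCB}_s(\phi_i;\ell_H+i)$.
3. Add the column $(\phi_i,l_i)$ and set $f_{is}=(\widetilde D_s(\phi_i)-l_{is})_+$.

Each column thus compensates for the shortfall of its predecessor when it receives a quarter of the predecessor's weight.

**Calibrated column.** Divide the stream into blocks of sizes $n_1$, $n_1$ and $n_2=n-2n_1$, where $n_1=\lceil n^{2/3}\rceil$.

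On the first block, solve the plug-in program with tolerance $\Delta$. Call its primal and dual solutions $\psi$ and $\widetilde\lambda$. Let $\widetilde{\mathcal K}$ be the support of $\widetilde\lambda$ and let $\widetilde k$ be its size.

On the second block, compute the subgroup frequencies $\widetilde\mu_s$. Also compute the empirical second-moment matrix $\widetilde\Omega$ of the vector $(\mathbf 1\{X\in G_s\}\{Z_s(\psi)-\widehat D_s(\psi)\})_{s\in\widetilde{\mathcal K}}$. Let $\nu$ be its least eigenvalue, and put
$$w_s=\frac{\widetilde\lambda_s}{\widetilde\mu_s},\qquad\widetilde\Sigma=\mathrm{diag}(w)\,\widetilde\Omega\,\mathrm{diag}(w),\qquad\tau=\frac{24\widetilde kL^2}{\nu}\sqrt{\frac\ell{n_1}}+\frac{165\widetilde k^2L}{\sqrt{\nu n_2}}.$$
Let $\alpha'=\alpha-8\beta-\tau$, and let $t$ attain $\widetilde\rho=\rho_{\alpha'}(\widetilde\Sigma)$ in (2).

On the third block, with subgroup frequencies $\widehat\mu_s$, set
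$$l_s=\widehat D_s(\psi)-\frac{t_s}{w_s\widehat\mu_s\sqrt{n_2}}\quad(s\in\widetilde{\mathcal K}),\qquad l_s=\underline D_s(\psi)\quad(s\notin\widetilde{\mathcal K}).\tag{4}$$
Omit this column if $n_2<n_1$, $\widetilde k=0$, $\nu=0$ or $\tau>\alpha/4$. Also omit it if a subgroup in $\widetilde{\mathcal K}$ has fewer than two members in the second or third block.

> **Algorithm 1: CASPU**
>
> **Input:** audit stream, library, tolerances $\Delta$, level $\alpha$, reserve $\beta$.
>
> 1. Build the library, feedback and calibrated columns $(\phi_c,l_c)$.
> 2. Over probability vectors $\omega$ with $\sum_c\omega_cl_c\ge-\Delta$, maximize $\underline D_0(\sum_c\omega_c\phi_c)$.
>
> **Output:** $\widehat\theta=\sum_c\omega_c\phi_c$.

A mixture is *certified* if it arises from a feasible $\omega$ in step 2.

## 5 THEORETICAL ANALYSIS

We establish validity first, then the lower bound, and then the regret of CASPU. Assumptions 1–2 hold throughout. Proofs are in Appendix A.

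### 5.1 Finite-Sample Validity

**Theorem 1 (Safety at every instance).** *For every $P$ and $n$, with probability at least $1-\alpha$, all columns are valid and $\widehat\theta$ is safe. On the same event, $D_0(\widehat\theta)$ is at least the value of $\mathrm{LP}((D_{sj}-2c_{sj}),\Delta)$.*

The last assertion is the value guarantee in Theorem 3 of Anonymous (2026), with the logarithm in the radii increased by $\log(\alpha/\beta)$.

### 5.2 An Exact Local Minimax Lower Bound

Let $m(x,a)=E[Y\mid X=x,A=a]$. Write $\zeta^*$ and $\Sigma^*$ for $\zeta$ and $\Sigma$ computed with $\widehat m_s=m$. For $h\in\mathbb R^k$, define
$$dP_{n,h}=\big(1+h^\top(\Sigma^*)^{-1}\zeta^*/\sqrt n\big)\,dP.$$

**Theorem 2 (Lower bound).** *Let $P$ be regular for the scores built from $m$, with $k\ge1$, and let $0\le u<\rho_\alpha(\Sigma^*)$. There is $R<\infty$ such that the following holds for all large $n$. The laws $P_{n,h}$ with $\|h\|_\infty\le R$ satisfy Assumptions 1–2 with the same propensities. For every possibly randomized rule $\widehat\theta$ based on the audit stream, one of these laws has*
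$$P_{n,h}\big(\widehat\theta\text{ is safe and }\mathrm{Reg}(\widehat\theta)\le u/\sqrt n\big)<1-\alpha,$$
*where safety and regret are evaluated under $P_{n,h}$.*

The rule may know $P$, and it need not be safe outside this neighborhood. The next result gives the size of the premium. Below, $\Phi$ is the standard normal distribution function.

**Proposition 1 (Size of the premium).** *Let $\bar\sigma=\sum_s\sqrt{\Sigma_{ss}}$ and $\pi_s=\sqrt{\Sigma_{ss}}/\bar\sigma$. Then*
$$\rho_\alpha(\Sigma)\le2\bar\sigma\sqrt{2\log(2/\alpha)+2\textstyle\sum_s\pi_s\log(1/\pi_s)}\le2\bar\sigma\sqrt{2\log(2k/\alpha)}.$$
*If $k=1$, then $\rho_\alpha(\Sigma)=2\bar\sigma\,\Phi^{-1}(1-\alpha/2)$. If $\Sigma$ is a multiple of the identity, then $\rho_\alpha(\Sigma)\ge\bar\sigma\,\Phi^{-1}((1-\alpha)^{1/k})$.*

### 5.3 Protected Safety and Optimal Deployment Value

Our main result attains the lower bound.

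**Theorem 3 (Exact leading constant).** *There is $C$, depending only on $(\alpha,\kappa,\gamma)$, with the following property. For every $\gamma$-regular instance and every $n\ge C\ell^3$, with probability at least $1-\alpha$, the mixture $\widehat\theta$ is safe and*
$$\mathrm{Reg}(\widehat\theta)\le\frac{\rho_\alpha(\Sigma)+C(\beta+\ell n^{-1/3})}{\sqrt n}.$$

With $\beta=\alpha n^{-1/3}/16$, the remainder is $O(n^{-5/6}\log(MHn))$. It is negligible whenever $\log(MH)=o(n^{1/3})$. Noise in the overall objective also contributes only to the remainder.

**Corollary 1 (Local minimax optimality).** *Let $P$ be as in Theorem 2. Take $\beta=\alpha n^{-1/3}/16$, and suppose every $\widehat m_s(\cdot,a)$ converges to $m(\cdot,a)$ in $L_2(P)$. For every $R<\infty$, every $u>\rho_\alpha(\Sigma^*)$ and all large $n$, CASPU satisfies*
$$\inf_{\|h\|_\infty\le R}P_{n,h}\big(\widehat\theta\text{ is safe and }\mathrm{Reg}(\widehat\theta)\le u/\sqrt n\big)\ge1-\alpha.$$

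Thus $\rho_\alpha(\Sigma^*)$ is the exact local minimax constant. Requiring safety for all distributions and all sample sizes does not increase it.

Large libraries may contain ties, so we also give a bound without regularity. For a bounded set $\mathcal L\subseteq[0,\infty)^H$, put $N(y)=\sup_{\lambda\in\mathcal L}\sum_s\lambda_s|y_s|$. Call $(\mathcal L,\bar y)$ a *price bound* if
$$W(\Delta-y)\ge W^*-N(y)\qquad\text{for all }0\le y\le\bar y.\tag{5}$$
When all tolerances are positive, shrinking toward the incumbent gives the price bound $\bar y=\Delta$, $\mathcal L=\{\lambda\ge0:\lambda^\top\Delta\le W^*\}$. The DiSPU regret analysis uses this shrinkage. Define
$$r_s(x)=\sqrt{\frac{v_sx}{n\mu_s}}+\frac{Lx}{n\mu_s},$$
and let $q$ be the largest number of protected subgroups that contain a single point.

**Theorem 4 (Regret without regularity).** *There is a universal $C$ with the following property. Let $(\mathcal L,\bar y)$ be any price bound with $Cr_s(\ell)\le\bar y_s$ for all $s\in\mathcal H$. With probability at least $1-\alpha$, the mixture $\widehat\theta$ is safe and*
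$$\mathrm{Reg}(\widehat\theta)\le C\Big\{r_0(\ell)+\sup_{\lambda\in\mathcal L}\sum_s\lambda_sr_s(\ell_H)+\sup_{\lambda\in\mathcal L}\Big(q\sum_s\lambda_s^2r_s(\ell)^2\Big)^{1/2}\Big\}.$$

The algorithm does not need to know the price bound. The middle term, which adds the subgroup errors, contains no $\log M$.

For example, take disjoint subgroups with $p_s\le p$ and prices $\lambda_s\le\Lambda\mu_s$, and set $\beta=\alpha/16$. Up to terms of order $1/n$, the bound is
$$O\Big((1+\Lambda)\sqrt{\frac{p\{\log M+H\log(H/\alpha)\}}{\kappa n}}\Big).$$
With masses $1/H$, summing the library radii against the same prices gives $\Lambda\sqrt{pH\log(MH/\alpha)/(\kappa n)}$.

## 6 COMPARISON WITH DiSPU

We compare the two procedures analytically. The next result describes DiSPU's actual regret, so the gap is not an artifact of its analysis.

**Proposition 2 (Regret of DiSPU).** *Fix a regular instance, and let $\sigma_{sj}^2$ be the variance of $Z_{sj}$ in $G_s$. As $n\to\infty$, $\sqrt n$ times the regret of DiSPU at level $\alpha$ converges in law to $N(\rho^{\rm D},\mathbf 1^\top\Sigma\mathbf 1)$, where*
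$$\rho^{\rm D}=\sqrt{2\log\frac{8M(H+1)}\alpha}\ \sum_{s\in\mathcal K}\frac{\lambda_s}{\sqrt{\mu_s}}\sum_j\theta_j^*\sigma_{sj}.$$

**Unused candidates.** Adding candidates with positive reduced costs leaves $\rho_\alpha$ unchanged. If $k\ge1$, it makes $\rho^{\rm D}$ grow like $\sqrt{\log M}$.

**A polynomial gap.** Let $M=H=k\ge2$ and $X=(S,V)$, with $S$ and $V$ independent. The variable $V$ is uniform on $\{1,\dots,k\}$. The label $S$ equals $0$ with probability $1/2$ and is otherwise uniform on $\{1,\dots,k\}$. Take
$$G_s=\{S=s\},\qquad d_0=0,\qquad d_j=\mathbf 1\{V=j\},\qquad e=1/2,\qquad\Delta_s=1/(4k^2).$$
Let $Y(0)=0$. Let $Y(1)\in\{-1,1\}$ have mean $1/2$ if $S=0$, mean $-1/2$ if $S=V$, and mean $0$ otherwise. Use the true regression in the scores.

For $s,j\ge1$, we have $D_{sj}=-\mathbf 1\{s=j\}/(2k)$ and $D_{0j}=(1-1/k)/(4k)$. Hence $\theta_0^*=1/2$, $\theta_j^*=1/(2k)$ and $\lambda_s=(1-1/k)/2$. The matrix $\Sigma$ is diagonal and positive definite, so the instance is regular.

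The scores are $\mathbf 1\{V=j\}Z$ for a common variable $Z$ with $\mathrm{Var}(Z\mid X)\ge1$ and $E[Z^2\mid X]\le2$. Therefore $\sum_j\theta_j^*\sigma_{sj}\ge1/(2\sqrt k)$. The mixture score $Z/(2k)$ has standard deviation at most $1/(\sqrt2k)$ in each subgroup. Propositions 1 and 2 give
$$\rho^{\rm D}/\rho_\alpha(\Sigma)\ge\sqrt{H/8}.$$
Asymptotically, DiSPU needs at least $H/8$ times as many observations for its median regret to reach the level that CASPU guarantees with probability $1-\alpha$.

## 7 CONCLUSION

At every regular instance, the optimal regret of a safe update is $\rho_\alpha(\Sigma^*)/\sqrt n$ to first order. Given a consistent regression, CASPU attains it while remaining safe at all instances. The exact constant at degenerate instances remains open, and we do not claim that Theorem 4 is optimal at each of them. The Gaussian approximation constants are conservative, so the calibrated column is used only in very large audits. We report no experiments.

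## A DETAILED PROOFS

### A.1 Preliminary Lemmas

**Lemma 1.** *Fix $s$, $\phi$, $x\ge1$ and a batch of size $n'$. For a universal $C$, with probability at least $1-6e^{-x}$:*

- *$|\widehat D_s(\phi)-D_s(\phi)|\le c$;*
- *$|\widehat D_s(\phi)-D_s(\phi)|$ and $D_s(\phi)-\mathrm{LCB}_s(\phi;x)$ are at most $Cr_s(xn/n')$;*
- *if $n'\mu_s\ge8x$, then $n_s\ge n'\mu_s/2$.*

*Proof.* Condition on which observations lie in $G_s$. For $n_s\ge2$, Theorem 4 of Maurer & Pontil (2009), applied in both directions, gives the first claim with failure probability $4e^{-x}$. Their Theorem 10 gives $\widehat\sigma_s\le\sqrt{v_s}+2L\sqrt{2x/(n_s-1)}$ with failure probability $e^{-x}$. For $n_s<2$, the first claim holds by convention.

If $n'\mu_s\ge8x$, Chernoff's bound gives the third claim with failure probability $e^{-x}$. The second claim then follows from (3). Otherwise $r_s(xn/n')\ge L/8$, and both quantities in the second claim are at most $2L$. ∎

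**Lemma 2.** *Suppose $D$ satisfies conditions 1–3 of Definition 1. The following hold with $C$ and $\varepsilon_0>0$ depending only on $\gamma$.*

*(a) Let $\varepsilon=\max_{s,j}|D'_{sj}-D_{sj}|\le\varepsilon_0$. Then $\mathrm{LP}(D',\Delta)$ has unique primal and dual solutions. They have supports $J$ and $\mathcal K$, satisfy conditions 1–3 with $\gamma/2$, and lie within $C\varepsilon$ of $(\theta^*,\lambda)$ in $\ell_1$.*

*(b) Every feasible $\theta$ satisfies $\|\theta-\theta^*\|_1\le C\,\mathrm{Reg}(\theta)$.*

*Proof.* Condition 2 gives $k+1\le1/\gamma$. With $z=W^*-\lambda^\top\Delta$,
$$B\theta_J^*=(-\Delta_{\mathcal K},1),\qquad B^\top(\lambda_{\mathcal K},-z)=-(D_{0j})_{j\in J}.$$
These systems have bounded dimension, entries and inverse. Their solutions therefore move by $O(\varepsilon)$ when $D$ is replaced by $D'$. So does each slack and each reduced cost, since each is a sum of boundedly many terms. The strict inequalities persist, so the perturbed solutions are optimal. Complementary slackness and invertibility give uniqueness.

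For (b), identity (1) bounds $\sum_{j\notin J}\theta_j$ and the total slack on $\mathcal K$ by $\mathrm{Reg}(\theta)/\gamma$. Hence $B(\theta_J-\theta_J^*)=O(\mathrm{Reg}(\theta))$, and inverting $B$ finishes the proof. ∎

We also use the following Gaussian comparison. If $a=\|\Omega_1^{-1/2}\Omega_2\Omega_1^{-1/2}-I\|_F\le1/2$, then
$$\mathrm{TV}\big(N(0,\Omega_1),N(0,\Omega_2)\big)\le a/2.\tag{6}$$
Indeed, $z-\log(1+z)\le z^2$ for $|z|\le1/2$ bounds the Kullback–Leibler divergence by $a^2/2$, and Pinsker's inequality applies.

**Lemma 3.** *Let $1\le k\le K$, let $\Sigma$ and $\Sigma'$ have eigenvalues in $[1/K,K]$, and let $\alpha'\in[\alpha/4,\alpha]$. Put $\delta=\alpha-\alpha'+\|\Sigma'-\Sigma\|_F$. Then $\rho_{\alpha'}(\Sigma')\le\rho_\alpha(\Sigma)+C\delta$, where $C$ depends only on $(K,\alpha)$.*

*Proof.* Gaussian tail and density bounds show that both premiums are bounded above and away from zero. It therefore suffices to treat small $\delta$.

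Let $t$ attain $\rho=\rho_\alpha(\Sigma)$. The simplex $t-\rho T_k$ has bounded diameter and mass at least $1/2$, so $t$ is bounded. For $a\in[0,1]$, enlarging it to $t-(\rho+a)T_k$ adds volume at least $a\rho^{k-1}/(k-1)!$. The density is bounded below on this region, so the added mass is at least $a/C'$. By (6), replacing $\Sigma$ with $\Sigma'$ loses mass $O(\|\Sigma'-\Sigma\|_F)$. Taking $a=C\delta$ leaves mass at least $1-\alpha'$. ∎

### A.2 Proof of Theorem 1

We define six events.

Let $\mathcal E_1,\mathcal E_2,\mathcal E_3$ be the events that Lemma 1 holds with $x=\ell$ for all populations and candidates on, respectively, the whole stream, the first half and the first block. Each fails with probability at most $6M(H+1)e^{-\ell}\le\beta$.

Let $\mathcal E_4$ be the event that Lemma 1 holds for every feedback column and every protected subgroup. Each $\phi_i$ is independent of its own batch. The failure probability is thus at most $\sum_{i\ge1}6He^{-\ell_H-i}\le\beta$.

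Now condition on the first block, and put
$$U=\big(\mathbf 1\{X\in G_s\}\{Z_s(\psi)-D_s(\psi)\}\big)_{s\in\widetilde{\mathcal K}},\qquad\Omega=EUU^\top.$$
Then $EU=0$ and $|U_s|\le2L$. Let bars denote averages over the second block. Let $\mathcal E_5$ be the event that, for all $s,s'\in\widetilde{\mathcal K}$,
$$|\overline{U_s}|\le4L\sqrt{\ell/n_1},\qquad|\overline{U_sU_{s'}}-\Omega_{ss'}|\le8L^2\sqrt{\ell/n_1}.$$
By Hoeffding's inequality it fails with probability at most $2(H^2+H)e^{-2\ell}\le\beta$.

Replacing $D_s(\psi)$ by its second-block estimate changes $U_s$ by $|\overline{U_s}|$ in average absolute value. The new variable is still bounded by $2L$. On $\mathcal E_5$, therefore,
$$|\widetilde\Omega_{ss'}-\Omega_{ss'}|\le8L^2\sqrt{\ell/n_1}+2L\big(|\overline{U_s}|+|\overline{U_{s'}}|\big)\le24L^2\sqrt{\ell/n_1}.\tag{7}$$

Condition also on the second block, and suppose $\mathcal E_5$ holds and $\tau\le\alpha/4$. By (7), the first term of $\tau$ bounds $\|\widetilde\Omega^{-1/2}\Omega\widetilde\Omega^{-1/2}-I\|_F$. Hence $\Omega\succeq(\nu/2)I$, and (6) applies.

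Raič (2019, Theorem 1.1) proves the following. Let $V_i\in\mathbb R^d$ be independent and centered, with covariances summing to $I$. On every measurable convex set, the law of $\sum_iV_i$ differs from the standard Gaussian law by at most $(42d^{1/4}+16)\sum_iE|V_i|^3$.

Apply this to $V_i=\Omega^{-1/2}U_i/\sqrt{n_2}$ on the third block. We have $\sum_iE|V_i|^3\le2L\widetilde k\sqrt{2\widetilde k/(\nu n_2)}$, so the error is at most the second term of $\tau$. With $S=n_2^{-1/2}\sum_iU_i$, the inclusion
$$t-\mathrm{diag}(w)S\in\widetilde\rho\,T_{\widetilde k}\tag{8}$$
therefore fails with conditional probability at most $\alpha'+\tau=\alpha-8\beta$.

Let $\mathcal E_6$ be the event that the calibrated column is omitted or (8) holds. The intersection $\mathcal E=\bigcap_{i\le6}\mathcal E_i$ has probability at least $1-\alpha+3\beta$.

On $\mathcal E$, the library and feedback columns are valid. For $s\in\widetilde{\mathcal K}$, definition (4) gives
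$$w_s\widehat\mu_s\sqrt{n_2}\,\{D_s(\psi)-l_s\}=t_s-w_sS_s\ge0,\tag{9}$$
so the calibrated column is valid too. Every certified mixture is therefore feasible. The incumbent is certified, so $D_0(\widehat\theta)\ge\underline D_0(\widehat\theta)\ge0$.

Finally, $\underline D_{sj}\ge D_{sj}-2c_{sj}$ on $\mathcal E_1$. Every mixture $\theta$ that is feasible for the stated benchmark is thus certified, and $\underline D_0(\theta)$ is at least its benchmark objective. This proves the value guarantee. ∎

### A.3 Proof of Theorem 2

We drop the stars on $\zeta$ and $\Sigma$. Fix $R$ and put $Q=[-R,R]^k$. All error terms are uniform over $h\in Q$.

**The local family.** The vector $\zeta$ is bounded and centered, so $P_{n,h}$ is a probability law for large $n$. Because the scores use the true regression, $E[\zeta\mid X,A]$ depends only on $X$. The tilt therefore preserves the propensities and the outcome range. Drawing potential outcomes from the tilted conditional laws, independently of $A$ given $X$, realizes Assumptions 1–2.

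The scores remain unbiased under $P_{n,h}$. Its value matrix $D^h$ thus satisfies $D^h-D=O(n^{-1/2})$. Since $E_{P_{n,h}}\zeta=h/\sqrt n$, for $s\in\mathcal K$ we have
$$\lambda_s\{D_s^h(\theta^*)-D_s(\theta^*)\}=\frac{\mu_s}{P_{n,h}(G_s)}\frac{h_s}{\sqrt n}=\frac{h_s}{\sqrt n}+O(n^{-1}).\tag{10}$$

**Reduction to locating $h$.** By Lemma 2(a), the oracle solutions under $D^h$ have supports $J$ and $\mathcal K$ and lie within $O(n^{-1/2})$ of $(\theta^*,\lambda)$. Call the dual solution $\lambda^h$.

Suppose $\theta$ is safe under $P_{n,h}$ with regret at most $u/\sqrt n$. Lemma 2(b) gives $\|\theta-\theta^*\|_1=O(n^{-1/2})$. Identity (1) for $D^h$ gives
$$y:=\big(\sqrt n\,\lambda_s^h\{D_s^h(\theta)+\Delta_s\}\big)_{s\in\mathcal K}\in uT_k.$$
Put $a_s(\theta)=\sqrt n\,\lambda_s\{D_s(\theta)+\Delta_s\}$, which does not depend on $h$. By (10), $y=a(\theta)+h+O(n^{-1/2})$.

Choose $\delta>0$ with $u'=u+2k\delta<\rho_\alpha(\Sigma)$. For large $n$, success of a rule $\widehat\theta$ under $P_{n,h}$ implies
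$$h\in-a(\widehat\theta)-\delta\mathbf 1+u'T_k.$$

**Averaging over $h$.** Let $\Lambda_n(h)$ be the likelihood ratio of the stream under $P_{n,h}$ against $P$. Define
$$\Psi(f)=\frac1{|Q|}\sup_t\int_{Q\cap(t+u'T_k)}f(h)\,dh.$$
For every rule, the success probability averaged uniformly over $Q$ is at most $E_P\Psi(\Lambda_n)$.

A Taylor expansion gives, uniformly on $Q$,
$$\log\Lambda_n(h)=h^\top\Sigma^{-1}\xi_n-\tfrac12h^\top\Sigma^{-1}h+o_P(1),\qquad\xi_n=n^{-1/2}\textstyle\sum_i\zeta(O_i)\Rightarrow N(0,\Sigma).$$
The functional $\Psi$ is continuous in the supremum norm. Also $E_P\Psi(\Lambda_n)^2\le\sup_Q\exp(h^\top\Sigma^{-1}h)$, which gives uniform integrability. With $\varphi$ the density of $\xi\sim N(0,\Sigma)$, it follows that
$$E_P\Psi(\Lambda_n)\to\int\Psi\big(\varphi(z-\cdot)\big)\,dz.$$

The part of this integral over $z\in Q$ is at most $\max_t\Pr(t-\xi\in u'T_k)$. This bound is below $1-\alpha$ and does not depend on $R$. The rest is at most $\Pr(h+\xi\notin Q)$, where $h$ is uniform on $Q$ and independent of $\xi$. That probability tends to zero as $R\to\infty$. For large $R$, and then large $n$, the average success probability is below $1-\alpha$. ∎

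### A.4 Proofs of Theorem 3 and Corollary 1

Constants here depend only on $(\alpha,\kappa,\gamma)$. Put $\varepsilon=\sqrt\ell\,n^{-1/3}$ and $\varepsilon'=\sqrt{\ell/n}$. The condition on $n$ makes both as small as needed.

Work on $\mathcal E$ and on the event that all subgroup frequencies in the second and third blocks are within $\varepsilon$ of their means. The latter fails with probability at most $4He^{-2\ell}\le\beta$. The intersection therefore has probability at least $1-\alpha$, and $\widehat\theta$ is safe on it. By Lemma 1,
$$0\le D_{sj}-\underline D_{sj}\le C_0\varepsilon'\qquad\text{for all }s,j.\tag{11}$$

**Step 1: one good certified mixture suffices.** Let $\theta'$ be certified. Optimality of $\widehat\theta$, (11) and Lemma 2(b) give
$$\mathrm{Reg}(\widehat\theta)\le\mathrm{Reg}(\theta')+C_0\varepsilon'\|\widehat\theta-\theta'\|_1\le\mathrm{Reg}(\theta')+C\varepsilon'\{\mathrm{Reg}(\widehat\theta)+\mathrm{Reg}(\theta')\}.$$
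Hence
$$\mathrm{Reg}(\widehat\theta)\le(1+C\varepsilon')\,\mathrm{Reg}(\theta').\tag{12}$$
If $k=0$, then $\theta^*$ is certified by (11), and the regret is zero. Assume $k\ge1$ from now on.

**Step 2: the calibrated column has nearly optimal margins.** On $\mathcal E_3$, the first-block matrix is within $C\varepsilon$ of $D$ in every entry. By Lemma 2(a), $\widetilde{\mathcal K}=\mathcal K$, the mixture $\psi$ has support $J$, and
$$\|\psi-\theta^*\|_1+\|\widetilde\lambda-\lambda\|_1\le C\varepsilon.$$
Together with (7), this gives $w_s=\lambda_s/\mu_s+O(\varepsilon)$, $\|\widetilde\Sigma-\Sigma\|_F\le C\varepsilon$, $\nu\ge1/C$ and $\tau\le C\varepsilon$. The column is therefore included. Lemma 3 gives
$$\widetilde\rho\le\rho_\alpha(\Sigma)+C(\beta+\varepsilon).$$

Put $a_s=D_s(\psi)-l_s\ge0$ for $s\in\mathcal K$. We have $w_s\widehat\mu_s\sqrt{n_2}\ge(1-C\varepsilon)\lambda_s\sqrt n$. Summing (9) and using (8) gives
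$$\sum_{s\in\mathcal K}\lambda_sa_s\le\frac{\rho_\alpha(\Sigma)+C(\beta+\varepsilon)}{\sqrt n}.\tag{13}$$
In particular, $a_s\le C/\sqrt n$.

**Step 3: a small correction gives a certified mixture.** Let $\delta=C_1\varepsilon\le1$, with $C_1$ chosen below, and put $y_s=a_s+C_0\delta\varepsilon'$. Define $\theta'$ to vanish off $J$ and to satisfy
$$\theta'_J=\theta_J^*+B^{-1}(y,0).$$
Its coordinates sum to one, and its slack in each $s\in\mathcal K$ is $y_s$. Moreover, $\|\theta'-\psi\|_1\le C_2\varepsilon$, where $C_2$ does not depend on $C_1$ because $\delta\le1$.

Take $C_1=2C_2/\gamma$. Since $\psi_j\ge\gamma/2$ on $J$, the vector $\phi=\psi+(\theta'-\psi)/\delta$ lies in $\Theta$. Thus $\theta'=(1-\delta)\psi+\delta\phi$.

Give the calibrated column weight $1-\delta$ and the library columns weights $\delta\phi_j$. For $s\in\mathcal K$,
$$(1-\delta)l_s+\delta\underline D_s(\phi)\ge D_s(\theta')-a_s-C_0\delta\varepsilon'=-\Delta_s.$$
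For $s\notin\mathcal K$, the left side equals $\underline D_s(\theta')\ge-\Delta_s+\gamma-C\varepsilon\ge-\Delta_s$. So $\theta'$ is certified.

By (1), $\mathrm{Reg}(\theta')=\sum_s\lambda_sy_s\le\sum_s\lambda_sa_s+C\ell n^{-5/6}$. Combining this with (12), (13) and $\varepsilon\le\ell n^{-1/3}$ proves Theorem 3.

For Corollary 1, suppose $P$ is $\gamma$-regular for the true-regression scores. The value matrices and subgroup masses of $P_{n,h}$ converge to those of $P$, uniformly over $\|h\|_\infty\le R$. The fitted scores are bounded and converge in $L_2(P)$. By Lemma 2(a), the instances are eventually $\gamma/2$-regular, and their covariance matrices converge uniformly to $\Sigma^*$. Theorem 3 and Lemma 3 give the claim. ∎

### A.5 Proof of Theorem 4

Constants here are universal. Vectors such as $r(x)$ and $D(\theta)$ are indexed by $\mathcal H$. The seminorm $N$ is monotone on nonnegative vectors, and $r(ax)\le a\,r(x)$ for $a\ge1$.

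Feasibility in (5) implies $\bar y_s\le4$. The hypothesis therefore makes each $n\mu_s/\ell$ larger than any prescribed universal constant. It also ensures that every tightening used below is at most $\bar y$. We work on $\mathcal E$.

**Step 1: pooled estimation error.** Put $\Xi=\max_{\theta\in\Theta}N(\widetilde D(\theta)-D(\theta))$. By convexity, the maximum is attained at a vertex. Let
$$\chi_{sj}=\mathbf 1\{X\in G_s\}(Z_{sj}-D_{sj})/\mu_s,$$
and let bars denote averages over the first $n'=\lfloor n/2\rfloor$ observations. On $\mathcal E_2$, the subgroup frequencies are at least $\mu_s/2$. Hence $|\widetilde D_{sj}-D_{sj}|\le2|\overline\chi_{sj}|$ and $\Xi\le2\max_jN(\overline\chi_{\cdot j})$.

Bernstein's inequality gives $\Pr(|\overline\chi_{sj}|>Ca\,r_s(\ell_H))\le2e^{-a\ell_H}$ for $a\ge1$. A union bound over $s$ and integration give $E\max_s|\overline\chi_{sj}|/r_s(\ell_H)\le C$. Consequently $EN(\overline\chi_{\cdot j})\le CN(r(\ell_H))$.

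We use the following consequence of Bousquet (2002). Let $F$ be the supremum of $n'$-sample averages over a countable class of centered functions that are bounded by $b$ and have variance at most $\sigma^2$. With probability at least $1-e^{-x}$,
$$F\le2EF+\sqrt{2\sigma^2x/n'}+2bx/n'.$$
The variable $N(\overline\chi_{\cdot j})$ is such a supremum, over the functions $\sum_s\pm\lambda_s\chi_{sj}$ with $\lambda$ in a countable dense subset of $\mathcal L$. At most $q$ terms of each sum are nonzero. By Cauchy–Schwarz, we may take
$$\sigma^2=q\sup_{\lambda\in\mathcal L}\sum_s\frac{\lambda_s^2v_s}{\mu_s},\qquad b^2=4L^2q\sup_{\lambda\in\mathcal L}\sum_s\frac{\lambda_s^2}{\mu_s^2}.$$
Set $x=\ell$ and take a union bound over $j$. Outside a further event of probability at most $\beta$,
$$\Xi\le CN(r(\ell_H))+C\sup_{\lambda\in\mathcal L}\Big(q\sum_s\lambda_s^2r_s(\ell)^2\Big)^{1/2}.\tag{14}$$
The total failure probability is still at most $\alpha$.

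**Step 2: value of a tightened plug-in program.** Let $0\le y\le Cr(\ell)$. Set $u_0=0$. For $i\ge1$, let $\theta^{(i)}$ solve $\mathrm{LP}(D,\Delta-y-2u_{i-1})$, and put $u_i=|\widetilde D(\theta^{(i)})-D(\theta^{(i)})|$. We have $u_i\le Cr(\ell)$ and $N(u_i)\le\Xi$, so (5) applies at every step.

The mixture $\theta=\sum_{i\ge1}2^{-i}\theta^{(i)}$ satisfies
$$\widetilde D(\theta)+\Delta-y\ge\sum_{i\ge1}2^{-i}(2u_{i-1}-u_i)=0,\qquad D_0(\theta)\ge W^*-N(y)-2\Xi.$$
Thus $\mathrm{LP}(\widetilde D,\Delta-y)$ is feasible. Its objective is within $Cr_0(\ell)$ of $D_0$, so every solution $\phi$ satisfies
$$\mathrm{Reg}(\phi)\le N(y)+2\Xi+Cr_0(\ell).\tag{15}$$

**Step 3: the shortfalls telescope.** For $1\le i\le I$, batch $i$ has at least $n2^{-i-2}$ observations. On $\mathcal E_4$,
$$f_i\le|\widetilde D(\phi_i)-D(\phi_i)|+Cr(i2^i\ell_H).$$
Since $i2^i\le4^i\le4\ell/\ell_H$, this gives
$$f_i\le Cr(\ell),\qquad N(f_i)\le\Xi+Ci2^iN(r(\ell_H)).\tag{16}$$
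By Step 2, every feedback program is feasible, and $\phi_i$ satisfies (15) with $y=4f_{i-1}$. The definition of $f_i$ then gives $l_i+\Delta\ge4f_{i-1}-f_i$.

Let $\phi_{I+1}$ solve $\mathrm{LP}(D,\Delta-4f_I-Cr(\ell))$, with $C$ from Lemma 1. Its library bound $l_{I+1}=\underline D(\phi_{I+1})$ satisfies $l_{I+1}+\Delta\ge4f_I$. Therefore
$$\sum_{i=1}^{I+1}4^{-i}(l_i+\Delta)\ge\sum_{i=1}^I4^{-i}(4f_{i-1}-f_i)+4^{-I}f_I=0.$$
The mixture $\theta'$ of $\phi_1,\dots,\phi_{I+1}$ with weights proportional to $4^{-i}$ is thus certified.

By (5), (15), (16) and $\sum_ii2^{-i}<\infty$,
$$\mathrm{Reg}(\theta')\le C\{\Xi+N(r(\ell_H))+r_0(\ell)+4^{-I}N(r(\ell))\}.$$
The choice of $I$ gives $4^{-I}r(\ell)\le r(\ell_H)$. Finally,
$$D_0(\widehat\theta)\ge\underline D_0(\widehat\theta)\ge\underline D_0(\theta')\ge D_0(\theta')-Cr_0(\ell).$$
Substituting (14) completes the proof. ∎

### A.6 Proofs of Propositions 1 and 2

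For Proposition 1, take $t_s=\bar\sigma\pi_s\sqrt{2\log(2/(\alpha\pi_s))}$. A union bound gives $\xi\le t$ with probability at least $1-\alpha/2$. The sum $\sum_s\xi_s$ has standard deviation at most $\bar\sigma$. It is therefore at least $-\bar\sigma\sqrt{2\log(2/\alpha)}$ with probability at least $1-\alpha/2$. Jensen's inequality applied to $\sum_st_s$ gives the upper bound.

For $k=1$, the centered interval is the shortest interval of a given Gaussian mass.

Now let $\Sigma=\sigma^2I$, let $t$ attain the premium, and let $\bar t$ be the mean of its coordinates. Log-concavity of $\Phi$ gives
$$\Phi(\bar t/\sigma)^k\ge\prod_s\Phi(t_s/\sigma)\ge1-\alpha.$$
The variable $\sum_s(t_s-\xi_s)$ has median $k\bar t$, and $\alpha\le1/2$. Hence $\rho_\alpha\ge k\bar t$, which gives the lower bound.

For Proposition 2, DiSPU solves $\mathrm{LP}(\widehat D-c,\Delta)$ with radii at level $\alpha$, and $\widehat D-c\to D$ in probability. By Lemma 2(a), its solution $\theta^{\rm D}$ converges to $\theta^*$. With probability tending to one, it has support $J$ and its estimated constraints bind on $\mathcal K$. Identity (1) then gives
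$$\mathrm{Reg}(\theta^{\rm D})=\sum_{s\in\mathcal K}\lambda_s\sum_j\theta_j^{\rm D}\big\{c_{sj}-(\widehat D_{sj}-D_{sj})\big\}.$$
We have $\sqrt n\,c_{sj}\to\sigma_{sj}\sqrt{2\log(8M(H+1)/\alpha)/\mu_s}$ in probability. The vector $(\sqrt n\,\lambda_s\{\widehat D_s(\theta^*)-D_s(\theta^*)\})_{s\in\mathcal K}$ converges in law to $N(0,\Sigma)$. Slutsky's theorem completes the proof. ∎
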